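# Critical Tails for Kernel Density Coresets and the Dimension Modulo Eight

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chaining bound of Bozzai and Rothvoss for decreasing positive definite kernels grows with the impact radius of the kernel. We ask how fast the tail $\kappa(r)=O(r^{-\gamma})$ must decay to guarantee bounded discrepancy and coresets of size $O(1/\varepsilon)$. The answer depends on the dimension modulo $8$. The critical exponent is $\frac{d-1}{2}$ if $d\equiv 0,6,7$, and it is $\frac{d-1}{2}-\frac13$ if $d\equiv 3$. In particular, it is $\frac23$ in $\mathbb R^3$. For the other four residues we confine it to an interval lying strictly below $\frac{d-1}2$. If the kernel is not required to decrease, the critical exponent is $\frac d2$ in every dimension $d\ge2$.

## 1. Introduction

Given a kernel $K:\mathbb R^d\times\mathbb R^d\to\mathbb R$ and a finite data set $X\subseteq\mathbb R^d$, the *kernel density estimator* of $X$ is
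$$\mathrm{KDE}_X(y)=\frac1{|X|}\sum_{x\in X}K(x,y).$$
The cost of storing and evaluating it grows with $|X|$, so one looks for a small subset that gives almost the same function.

**Definition 1.1 (Coreset complexity).** A nonempty set $Q\subseteq X$ is an *$\varepsilon$-coreset* if $\|\mathrm{KDE}_X-\mathrm{KDE}_Q\|_\infty\le\varepsilon$. We write $m_K(\varepsilon)$ for the least $m$ such that every data set has an $\varepsilon$-coreset of size at most $m$.

For a kernel that vanishes at infinity, widely separated points show that $m_K(\varepsilon)=\Omega(1/\varepsilon)$. We study which tail conditions guarantee this optimal order. The dimension $d\ge2$ is fixed throughout. Implied constants may depend on $d$ and on fixed exponents. In asymptotic statements about a given kernel, they may also depend on that kernel.

### 1.1. The Discrepancy Approach

For $w\in\mathbb R^X$, put $\|w\|_K=\sup_y|\sum_xw_xK(x,y)|$.

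**Definition 1.2 (Kernel discrepancy).** Let
$$\mathrm{disc}_K(n)=\sup_{|X|\le n}\ \min_{\chi\in\{\pm1\}^X}\|\chi\|_K .$$
The kernel has *bounded discrepancy* if $\sup_n\mathrm{disc}_K(n)<\infty$.

A coloring of small discrepancy lets one discard half of the data at little cost. Repeating this step is the usual route to small coresets. We prove both our upper and our lower bounds for $m_K$ as well as for $\mathrm{disc}_K$.

### 1.2. Radial Kernels and Spectral Measures

By a *radial kernel* we mean a continuous positive definite kernel $K(x,y)=\kappa(|x-y|)$ with $\kappa(0)=1$. We allow singular Gram matrices, although all our examples are strictly positive definite. The bandwidth plays no role, because the data can be rescaled.

By Bochner's theorem, $\kappa(|x|)$ is the Fourier transform of a probability measure on $\mathbb R^d$, the *spectral measure*. We denote its density, when there is one, by $f$. Its image under $\xi\mapsto|\xi|$ is the *radial spectral measure* $\mu$.

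**Definition 1.3 (Admissible kernel).** A radial kernel is *admissible* if $\kappa$ is strictly decreasing and, for some $b>0$,
$$\int_0^b\sqrt{-\log\kappa^{-1}(1-r^2/2)}\,dr<\infty .$$

These are hypotheses (i)–(iv) of Bozzai and Rothvoss [BR]. The integral condition holds whenever $\kappa$ is Lipschitz. Since the integrand is decreasing, the condition implies
$$1-\kappa(s)=O\big(1/\log(1/s)\big)\qquad(s\to0).\tag{1}$$

### 1.3. Summary of Known Results

Phillips [Ph] obtained coresets of size $O(1/\varepsilon)$ on the line. Phillips and Tai [PT] proved that $\mathrm{disc}_K(n)\lesssim\sqrt{\log n}$ and $m_K(\varepsilon)\lesssim\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$ for Lipschitz positive definite kernels with polynomially decaying tails. Tai [Ta] removed the logarithm for the Gaussian kernel.

Bozzai and Rothvoss [BR] used chaining to prove that every admissible kernel satisfies
$$\mathrm{disc}_K(n)\lesssim\sqrt{\log\big(2+\kappa^{-1}(1/n)\big)},\tag{2}$$
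where $\kappa^{-1}(1/n)$ is the *impact radius*. They asked whether the resulting factor $\sqrt{\log\log n}$ for kernels such as the Laplacian can be removed. Work on analytic kernels [KaL] and on attention [LAK] concerns bounded domains, where tails do not arise.

Guo, Fang and Lu [GFL] recently proved the Komlós conjecture. We use their method in the form given by Karingula and Lovett [KL].

### 1.4. Our Contributions

The bound (2) is $O(\sqrt{\log n})$ for every power-law tail, so it does not distinguish one exponent from another. Our main result shows that there is a transition. Define $\delta_d^-\le\delta_d^+$ as follows.

| $d \bmod 8$ | $0,6,7$ | $3$ | $2,4$ | $1,5$ |
|---|---|---|---|---|
| $\delta_d^-$ | $0$ | $1/3$ | $5/18$ | $1/9$ |
| $\delta_d^+$ | $0$ | $1/3$ | $1/3$ | $1/2$ |

**Theorem 1.4.** *Let $d\ge2$ and $\gamma>0$.*

*(a) If $\gamma>\frac{d-1}2-\delta_d^-$, then every admissible kernel on $\mathbb R^d$ with $\kappa(r)=O(r^{-\gamma})$ has bounded discrepancy and satisfies $m_K(\varepsilon)=O(1/\varepsilon)$.*

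*(b) If $\gamma<\frac{d-1}2-\delta_d^+$, then some smooth admissible kernel on $\mathbb R^d$ with $\kappa(r)=O(r^{-\gamma})$ has unbounded discrepancy and satisfies $\limsup_{\varepsilon\to0}\varepsilon\,m_K(\varepsilon)=\infty$.*

Let $\gamma_d$ be the infimum of the exponents for which the conclusion of (a) holds.

**Corollary 1.5.** *We have $\gamma_d=\frac{d-1}2$ if and only if $d\equiv0,6,7\pmod 8$. If $d\equiv3\pmod8$, then $\gamma_d=\frac{d-1}2-\frac13$. In particular, $\gamma_3=\frac23$. In the plane, $\frac16\le\gamma_2\le\frac29$.*

Thus in $\mathbb R^3$ the right side of (2) can be replaced by a constant whenever the impact radius is $O(n^c)$ with $c<3/2$, and the exponent $3/2$ cannot be increased. In every dimension, part (a) covers all admissible kernels with exponential tails, including the Laplacian. We do not determine $\gamma_d$ exactly when $d\equiv1,2,4,5$.

The dependence on $d\bmod 8$ disappears if monotonicity is dropped.

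**Theorem 1.6.** *Let $d\ge2$ and $\gamma>0$.*

*(a) If $\gamma>d/2$, then every radial kernel satisfying (1) and $|\kappa(r)|=O(r^{-\gamma})$ has bounded discrepancy and satisfies $m_K(\varepsilon)=O(1/\varepsilon)$.*

*(b) If $\gamma<d/2$, then some smooth radial kernel with $|\kappa(r)|=O(r^{-\gamma})$ satisfies*
$$\mathrm{disc}_K(n)\asymp\sqrt{\log n},\qquad m_K(\varepsilon)\asymp\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}.$$

*(c) If $\gamma<d/2-1$, then the kernel in (b) can be taken admissible, with $\kappa(r)\asymp(1+r)^{-\gamma}$.*

Both theorems rest on two estimates that relate discrepancy to concentration of the spectral measure. Their constants depend only on $d$.

**Theorem 1.7.** *Let $K$ be a radial kernel with spectral density $f$. Put*
$$H(\xi)=\log(e+|\xi|+f(\xi)),\qquad D=\int f\sqrt H\,\log^2(2H)\,d\xi .$$
*Then $\mathrm{disc}_K(n)\lesssim D$ for all $n$, and $m_K(\varepsilon)\lesssim D/\varepsilon$ for $0<\varepsilon\le1$.*

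**Theorem 1.8.** *Let $K$ be a radial kernel. Split $[1,2)$ into $R$ equal intervals, and suppose that $L\ge1$ of them have $\mu$-mass at least $\tau/L$ each. Put $V=c\,\tau\sqrt{\log(R/L)}$, where $c=c(d)>0$ is sufficiently small. Then there is an integer $N\asymp LR^{d-1}$ such that $\mathrm{disc}_K(N)\ge V$, and such that $m_K(\varepsilon)>N$ whenever $\varepsilon N+1<V$.*

It remains to decide how concentrated the spectrum of a decreasing kernel can be. Such a kernel is a positive mixture of indicators of balls. The Fourier transform of a ball oscillates with phase
$$\varphi=(d+1)\pi/4 .$$
Up to a power of $\lambda=|\xi|$, the spectral density is therefore roughly $\int\cos(\lambda r-\varphi)\,da(r)$. Here $a$ is a positive measure whose mass on $[0,R]$ may grow like $R^{\delta}$, with $\delta=\frac{d-1}2-\gamma$.

If $\cos\varphi>0$, this function can be both nonnegative and concentrated, for any $\delta>0$. If $\cos\varphi\le0$, a third moment inequality rules this out for small $\delta$. When $\cos\varphi<0$, the obstruction is overcome at every $\delta>1/3$ by placing the radii on an elliptic paraboloid over a finite field.

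The same phase causes the dependence on $d\bmod4$ in lattice point problems [PS]. The exponent $1/3$ is analogous to the maximal density $n^{-1/3}$ of optimally pseudorandom triangle-free graphs [Al].

## 2. Preliminaries

### 2.1. Vector Balancing and Rounding

Write $d_{\rm TV}$ for the total variation distance between the laws of two random vectors.

**Lemma 2.1 ([KL, Lemma 1.4]).** *Let $U$ be a symmetric random vector that has a density and takes values in a compact convex set $C\subseteq\mathbb R^m$. If $d_{\rm TV}(U,U+6v_i)<1/3$ for $i=1,\dots,n$, then $\sum_i\chi_iv_i\in C$ for some signs $\chi_i$.*

The cited lemma is stated for finitely supported laws. To obtain this version, perturb the $v_i$ to rational vectors, which preserves the strict inequalities. Round $U$ to a fine grid containing these vectors. Rounding preserves symmetry and does not increase the shift distances. Then pass to a limit along which the signs are constant.

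**Lemma 2.2 ([KL, Lemma 4.1]).** *There is a symmetric random vector $Y\in[-6,6]^m$, with a density, such that $d_{\rm TV}(Y,Y+v)\le|v|/\sqrt{12}$ for all $v$.*

**Lemma 2.3 ([LSV]).** *Fix a seminorm on $\mathbb R^N$. Suppose that every subset of $[N]$ is the support of a $\{0,\pm1\}$-vector of seminorm at most $h$. Then every point of $[0,1]^N$ is within distance $h$ of $\{0,1\}^N$.*

We also use Urysohn's inequality. For a convex body $B\subseteq\mathbb R^N$ and a standard Gaussian vector $g$,
$$\mathbb E\sup_{x\in B}\langle x,g\rangle\gtrsim N\,\mathrm{vol}(B)^{1/N}.\tag{3}$$

### 2.2. Fourier Estimates

Let $\Omega(t)$ be the average of $\cos(t\theta_1)$ over $\theta\in S^{d-1}$, so that $\kappa(r)=\int\Omega(\lambda r)\,d\mu(\lambda)$. Put $\mathcal J(t)=\sqrt{\pi t/2}\,J_{d/2}(t)$. The following Bessel function facts are standard, with $c$ denoting positive constants that depend on $d$:
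$$\mathcal J(t)=\cos(t-\varphi)+O\big(\tfrac1{1+t}\big),\qquad \Omega(t)=c\,t^{-\frac{d-1}2}\Big(\cos(t-\varphi+\tfrac\pi2)+O(\tfrac1t)\Big),\tag{4}$$
$$-\Omega'(t)=c\,t^{-\frac{d-1}2}\mathcal J(t),\qquad \int_{|x|\le r}e^{i\langle\xi,x\rangle}dx=c\,r^{\frac{d-1}2}|\xi|^{-\frac{d+1}2}\mathcal J(r|\xi|).\tag{5}$$
Also $|\Omega'(t)|\le t$, and $1-\Omega(t)\gtrsim1$ for $t\ge1$.

If $g\ge0$ is nonincreasing and integrable, then writing it as a mixture of indicators gives
$$\Big|\int_0^\infty g(\lambda)e^{i\lambda r}d\lambda\Big|\le2\int_0^{1/r}g(\lambda)\,d\lambda\qquad(r>0).\tag{6}$$

**Lemma 2.4 ([SS, §2 and §4]).** *Let $0<2\beta<s<1$. There is a probability measure $\nu$ on $[1,2]$ such that $|\hat\nu(r)|\lesssim|r|^{-\beta}$, and $\nu([x-t,x+t])\asymp t^s$ for all $x\in\operatorname{supp}\nu$ and $0<t\le1$.*

## 3. Proofs of Theorems 1.7 and 1.8

### 3.1. The Upper Bound

The first lemma replaces the number of rows in the usual Gaussian union bound by the Euclidean length of a column.

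**Lemma 3.1.** *Let $A_1,A_2,\dots$ be matrices with countably many rows and with columns indexed by a finite set $X$. Suppose that $A_k(y,x)=\langle\alpha_{k,y},\beta_{k,x}\rangle$ for vectors in the unit ball of a Hilbert space. Suppose also that the columns of $A_k$ have Euclidean norm at most $M_k$. Then some $\chi\in\{\pm1\}^X$ satisfies*
$$\|A_k\chi\|_\infty\lesssim k^2\sqrt{\log(2+M_k)}\quad\text{for all }k.$$

*Proof.* There are finitely many colorings, so it suffices to treat finitely many matrices with finitely many rows.

Fix one matrix and drop its index. Let $g$ be a standard Gaussian vector and put $G_y=\langle\alpha_y,g\rangle$. Let $T=1+2\sqrt{\log(2+M)}$, and let $[\,\cdot\,]_T$ denote coordinatewise truncation to $[-T,T]$. Put $U=[G]_T+Y$, where $Y$ is as in Lemma 2.2 and is independent of $g$. We claim that every column $a=A(\cdot,x)$ satisfies
$$d_{\rm TV}(U,U+\theta a)\le\theta\qquad(0\le\theta\le1).\tag{7}$$

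Replacing $g$ by $g+\theta\beta_x$ turns $U$ into $U'=[G+\theta a]_T+Y$. Hence $d_{\rm TV}(U,U')\le\theta/2$.

Next let $\Delta=[G+\theta a]_T-[G]_T-\theta a$. Then $|\Delta_y|\le\theta|a_y|$. Moreover, $\Delta_y=0$ unless $|G_y|>T-1$, and this event has probability at most $2/(2+M)^2$. Thus $\mathbb E|\Delta|^2\le2\theta^2$. Conditioning on $g$ and applying Lemma 2.2 gives $d_{\rm TV}(U',U+\theta a)\le\theta/\sqrt6$. This proves (7).

Now take independent vectors $U_k$, one for each matrix, and concatenate the vectors $36k^2U_k$. Let $v_x$ be the concatenation of the columns indexed by $x$. By (7), a shift by $6v_x$ changes the joint law by at most $\sum_k1/(6k^2)<1/3$ in total variation. Since $\|U_k\|_\infty\le T_k+6$, Lemma 2.1 gives the coloring. ∎

*Proof of Theorem 1.7.* For $k\ge1$, let $S_k=\{2^{k-1}\le H<2^k\}$ and put
$$K_k(x,y)=\int_{S_k}f(\xi)\cos\langle\xi,x-y\rangle\,d\xi,\qquad p_k=\int_{S_k}f,\qquad\Lambda_k=e^{2^k}.$$
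Then $K=\sum_kK_k$, and each $K_k$ is positive definite with diagonal $p_k$. On $S_k$, both $|\xi|$ and $f(\xi)$ are at most $\Lambda_k$.

The lattice $\Gamma_k=(\Lambda_k\sqrt d)^{-1}\mathbb Z^d$ has covering radius $1/(2\Lambda_k)$. Any function $\Phi=\sum_xw_xK_k(x,\cdot)$ satisfies Bernstein's inequality $|\nabla\Phi|\le\Lambda_k\|\Phi\|_\infty$. Hence $\|\Phi\|_\infty\le2\sup_{\Gamma_k}|\Phi|$. Parseval's identity gives
$$\sum_{y\in\Gamma_k}K_k(x,y)^2=(2\pi\Lambda_k\sqrt d)^d\int_{S_k}f^2\lesssim\Lambda_k^{d+1}.$$

The matrices $\big(K_k(x,y)/(p_k+2^{-k})\big)_{y\in\Gamma_k,\,x\in X}$ therefore satisfy the hypotheses of Lemma 3.1 with $\log(2+M_k)\lesssim2^k$. Add one further matrix, consisting of a single row of ones. We obtain a coloring with
$$\Big|\sum_x\chi_x\Big|+\|\chi\|_K\lesssim1+\sum_kk^22^{k/2}(p_k+2^{-k})\lesssim D .$$

Let $h\lesssim D$ be this bound, which holds for every data set, and put $m=2h/\varepsilon$. If $|X|\le m$, take $Q=X$. Otherwise apply Lemma 2.3 to the constant vector $m/|X|$. It gives $Q\subseteq X$ with
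$$\big||Q|-m\big|+\Big\|\sum_{x\in Q}K(x,\cdot)-m\,\mathrm{KDE}_X\Big\|_\infty\le h .$$
Then $h/\varepsilon\le|Q|\le3h/\varepsilon$, and $\|\mathrm{KDE}_Q-\mathrm{KDE}_X\|_\infty\le h/|Q|\le\varepsilon$. ∎

**Corollary 3.2.** *Suppose that a radial kernel satisfies (1) and has a spectral density in $L^q$ for some $q>1$. Then it has bounded discrepancy, and $m_K(\varepsilon)=O(1/\varepsilon)$.*

*Proof.* We have $\sqrt H\log^2(2H)\lesssim\log(e+f)+\log^{2/3}(e+|\xi|)$. The first term is integrable against $f$ because $f\in L^1\cap L^q$. So is the second, because $\mu([e^t,\infty))\lesssim1-\kappa(e^{-t})\lesssim1/t$. ∎

### 3.2. The Lower Bound

We use the volume method for hereditary discrepancy [LSV, DNTT]. The gain over the usual eigenvalue bound comes from a Gaussian analogue of a Riesz product, as in multiplicative chaos [Ka].

**Proposition 3.3.** *Let $k$ be a continuous positive definite kernel on $\mathbb R^d$ with $k(x,x)\le1$. Let $\varrho$ be a probability measure, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $k$ on $L^2(\varrho)$. Suppose that*
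$$N\sigma_N\ge\tau>0,\qquad(\varrho\otimes\varrho)\{|k|>\eta\}\le\eta/N,\qquad0<\eta<\tau^4 .$$
*Then there are distinct points $x_1,\dots,x_N$ for which $B=\{w\in\mathbb R^N:\|w\|_k\le1\}$ satisfies*
$$\mathrm{vol}(B)^{-1/N}\gtrsim\tau\sqrt{\log(\tau^4/\eta)}.$$

*Proof.* We work on the support of $\varrho$, and all integrals are taken with respect to $\varrho$. Note that $\tau\le\sum_j\sigma_j\le1$.

Let $e_1,\dots,e_N$ be real continuous orthonormal eigenfunctions for $\sigma_1,\dots,\sigma_N$. Put $b(y,y')=\frac1N\sum_je_j(y)e_j(y')$. By Mercer's theorem, $k-\tau b$ is positive definite, so $|b|\le1/\tau$. Also $\iint b^2=1/N$. By the Schur product theorem, $(k-\tau b)b^3$ is positive definite and hence has nonnegative integral. Splitting according to whether $|k|\le\eta$, we get
$$\iint b^4\le\frac1\tau\iint kb^3\le\frac1\tau\Big(\frac{\eta}{\tau N}+\frac{\eta}{\tau^3N}\Big)\le\frac{2\eta}{\tau^4N}.\tag{8}$$

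*Choice of the points.* For independent $x_i\sim\varrho$, expanding the determinant gives $\mathbb E\det(e_j(x_i))^2=N!$. Fix points for which the squared determinant is at least $N!$. They are distinct.

Put $\Phi_w=\sum_iw_ik(x_i,\cdot)$ and $u=N^{-1/2}\sum_jg_je_j$, where $g$ is a standard Gaussian vector. Then $\langle\Phi_w,u\rangle=\langle Mw,g\rangle$ with $M_{ji}=\sigma_je_j(x_i)/\sqrt N$. We have $|\det M|^{1/N}\gtrsim\tau/N$. In particular $B$ is bounded, and (3) gives
$$\mathbb E\sup_{w\in B}\langle\Phi_w,u\rangle\gtrsim\tau\,\mathrm{vol}(B)^{1/N}.\tag{9}$$

*The test function.* The field $u$ has covariance $b$. Put $m(y)=\sqrt{1+b(y,y)}$ and $t^2=\frac12\log(\tau^4/\eta)$, with $t>0$. Define
$$\Theta(y)=m(y)\sinh\Big(\frac{t\,u(y)}{m(y)}\Big)\exp\Big(-\frac{t^2b(y,y)}{2m(y)^2}\Big).$$
Since $|\sinh|\le\cosh$, we have $\mathbb E\|\Theta\|_1\le\int m\le\sqrt2$.

Write $c=b(y,y')/(m(y)m(y'))\in[-1,1]$. Gaussian integration gives
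$$\mathbb E\,\Theta(y)\Theta(y')=m(y)m(y')\sinh(t^2c),\qquad\mathbb E\,\Theta(y)u(y')=t\,b(y,y').$$
So the covariance $C$ of $\Theta-tu$ satisfies
$$|C(y,y')|=m(y)m(y')\,|\sinh(t^2c)-t^2c|\le e^{t^2}b(y,y')^2 .$$

Let $\Pi$ be the orthogonal projection onto the $N$-dimensional space $\{\Phi_w\}$. By (8),
$$\mathbb E\|\Pi(\Theta-tu)\|_2^2=\operatorname{tr}(\Pi C)\le\sqrt N\,\|C\|_{\rm HS}\le e^{t^2}\sqrt{2\eta/\tau^4}=\sqrt2 .$$
For $w\in B$ we have $\|\Phi_w\|_2\le\|\Phi_w\|_\infty\le1$. Therefore
$$t\langle\Phi_w,u\rangle\le\|\Theta\|_1+\|\Pi(\Theta-tu)\|_2 .$$
The right side does not depend on $w$, and its expectation is at most $3$. Comparison with (9) finishes the proof. ∎

*Proof of Theorem 1.8.* Let $C$ be a large constant. If $L/R\ge(\tau/2)^C$, then $V\le1$ for small enough $c$, and there is nothing to prove. So assume that $L/R<(\tau/2)^C$.

Fix a radial Schwartz function $\psi$ such that $0\le\hat\psi\le1$, $\hat\psi=1$ on $1\le|\xi|\le2$, and $\hat\psi=0$ on $|\xi|\le1/2$. Let $k$ be the convolution of $K$ with $\psi$. It is positive definite and satisfies $k(x,x)\le1$ and $\|w\|_k\le\|\psi\|_1\|w\|_K$. Since $d\ge2$, (4) gives $|k(x,y)|\lesssim|x-y|^{-1/2}$.

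Fix a bounded even probability density $\omega$ such that $\hat\omega\ge1/2$ on the ball of radius $9$ and $\hat\omega=0$ outside a ball of some radius $C_1$. Let $\varrho$ have density $R^{-d}\omega(y/R)$.

Partition $S^{d-1}$ into the Voronoi cells of a maximal $2/R$-separated set. Combining these cells with the $L$ given intervals produces $\asymp LR^{d-1}$ sets in frequency space. Each has diameter at most $9/R$ and spectral mass $\gtrsim\tau/(LR^{d-1})$. Each lies within distance $C_1/R$ of only $O(1)$ others. We may therefore select $N\asymp LR^{d-1}$ of them at mutual distances greater than $C_1/R$.

Let $\mathfrak m$ be the spectral measure of $k$. The operator of $k$ on $L^2(\varrho)$ is $EE^*$, where
$$E:L^2(\mathfrak m)\to L^2(\varrho),\qquad Eh(y)=\int e^{i\langle\xi,y\rangle}h(\xi)\,d\mathfrak m(\xi).$$
By the choice of $\omega$, the operator $E$ maps the $L^2$-normalized indicators of the selected sets to orthogonal functions. Each image has squared norm at least half the mass of its set. Hence $N\sigma_N\gtrsim\tau$.

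Moreover, $(\varrho\otimes\varrho)\{|k|>\eta\}\lesssim R^{-d}\eta^{-2d}$. This probability is at most $\eta/N$ for a suitable $\eta\asymp(L/R)^{1/(2d+1)}$. Since $C$ is large, Proposition 3.3 gives $N$ points for which $B_K=\{\|w\|_K\le1\}$ satisfies
$$\mathrm{vol}(B_K)^{-1/N}\gtrsim\tau\sqrt{\log(R/L)}.$$
For small enough $c$, the left side is at least $8V$.

By Lemma 2.3, the unit cube is covered by $2^N$ translates of $\mathrm{disc}_K(N)B_K$. Comparing volumes gives $\mathrm{disc}_K(N)\ge V$.

Finally, suppose that $m_K(\varepsilon)\le N$. Let $\mathcal Q$ be the set of probability vectors on our points that come from multisets of size at most $N$. Then $|\mathcal Q|\le\binom{2N}N\le4^N$. Every probability vector $w$ is within $\|\cdot\|_K$-distance $\varepsilon$ of $\mathcal Q$. Indeed, replace the points by small clusters whose relative sizes approximate $w$, take a coreset, and pass to the limit using the uniform continuity of $K$.

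Each point of the simplex $\{v\ge0:\sum v_i\le N\}$ has the form $sw$ with $0\le s\le N$. It is therefore within $\varepsilon N+1$ of $\lfloor s\rfloor q$ for some $q\in\mathcal Q$. The simplex has volume $N^N/N!\ge1$, and there are at most $(N+1)4^N\le8^N$ such centers. Comparing volumes gives $\varepsilon N+1\ge V$. ∎

## 4. Applications to Kernels with Light Tails

*Proof of Theorem 1.6(a).* The function $\kappa(|x|)$ lies in $L^2(\mathbb R^d)$, so it has a spectral density in $L^2$. Apply Corollary 3.2. ∎

For decreasing kernels, the following inequality takes the place of Plancherel's theorem. We write $f(\lambda)$ for the value of $f$ on the sphere $|\xi|=\lambda$.

**Proposition 4.1.** *Let $d\equiv1,2,3,4$ or $5\pmod8$, and let $0<\delta<\delta_d^-$. Let $K$ be a radial kernel such that $\kappa$ is nonincreasing and decays faster than every power. Then*
$$\int_0^\infty\Big(\lambda^{\frac{d+1}2+\delta}f(\lambda)\Big)^3\frac{d\lambda}\lambda\lesssim\Big(\int_0^\infty r^{\frac{d-1}2-\delta}\,(-d\kappa(r))\Big)^3,$$
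*with a constant that depends only on $d$ and $\delta$.*

*Proof.* Let $da=r^{(d-1)/2}(-d\kappa)$, a finite positive measure. Write $\kappa(|x|)$ as a mixture of indicators of balls and apply (5). This gives
$$f(\lambda)=c\,\lambda^{-\frac{d+1}2}F(\lambda),\qquad F(\lambda)=\int\mathcal J(\lambda r)\,da(r).\tag{10}$$
The function $F$ is bounded, and it is nonnegative because $K$ is positive definite. By homogeneity we may assume that $\int r^{-\delta}da=1$. Put
$$z(\lambda)=\int e^{i\lambda r}da(r),\qquad w=e^{-i\varphi}z,\qquad U=\operatorname{Re}w,$$
$$E(\lambda)=\int\frac{da(r)}{1+\lambda r}=\iint e^{-v}e^{-\lambda rv}\,dv\,da(r),$$
where $v$ runs over $(0,\infty)$. By (4), $F=U+O(E)$.

*Cubic integrals.* Fix $\epsilon>0$ and let $dm=\lambda^{3\delta-1}e^{-\epsilon\lambda}d\lambda$. For $\operatorname{Re}\zeta\ge0$,
$$\int_0^\infty e^{-\zeta\lambda}dm=\Gamma(3\delta)(\epsilon+\zeta)^{-3\delta}.\tag{11}$$
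All these numbers lie in the convex sector $|\arg|\le3\pi\delta/2$. Since $a\ge0$, it follows that
$$\int z^2\bar z\,dm\quad\text{lies in the sector }|\arg|\le3\pi\delta/2 .\tag{12}$$
We also have
$$\Big|\int z^3dm\Big|+\Big|\int z^2E\,dm\Big|+\int E^3dm\lesssim1 .\tag{13}$$
To see this, expand each product and apply (11). In each case $\zeta$ is a sum of three terms, each of the form $-ir_j$ or $r_jv_j$. Thus $|\epsilon+\zeta|$ is at least the geometric mean of their moduli. The resulting bound factors into integrals $\int r^{-\delta}da=1$ and $\int v^{-\delta}e^{-v}dv<\infty$.

*Choice of a quadratic form.* Let $\varphi_0\in\{\frac\pi2,\frac{3\pi}4,\pi\}$ be the distance from $\varphi$ to $2\pi\mathbb Z$. The assumption $\delta<\delta_d^-$ says precisely that
$$\frac\pi2+\frac{3\pi\delta}2<\min\Big\{\pi,\ \varphi_0+\frac\pi6\Big\}.$$
As $\beta$ ranges over the complex disc $|\beta|<1/2$, the argument of $1+\beta$ takes every value in $(-\frac\pi6,\frac\pi6)$. We can therefore fix such a $\beta$, depending only on $d$ and $\delta$, for which multiplication by $(1+\beta)e^{-i\varphi}$ maps the sector in (12) into the left half-plane.

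Put $q=|w|^2+2\operatorname{Re}(\beta w^2)$. Then $q\asymp|w|^2$, and
$$Uq=\operatorname{Re}\big((1+\beta)e^{-i\varphi}z^2\bar z\big)+\operatorname{Re}(\beta w^3).$$
By (12) and (13), $\int Uq\,dm\le C$. Since $F\ge0$ and $F=U+O(E)$, we obtain
$$\int F|w|^2dm\lesssim1+\int E|w|^2dm .$$

*Absorbing the error.* The identity $|w|^2=2U^2-\operatorname{Re}w^2$, together with (13), gives
$$\int E|w|^2dm\lesssim1+\int EF^2dm.$$
Also $F^3\lesssim F|w|^2+FE^2$. By Hölder's inequality and (13), the finite number $I=\int F^3dm$ satisfies
$$I\lesssim1+I^{2/3}+I^{1/3}.$$
Hence $I\lesssim1$, uniformly in $\epsilon$. Letting $\epsilon\to0$ proves the proposition. ∎

*Proof of Theorem 1.4(a).* If $d\equiv0,6,7$, set $\delta=0$. Otherwise choose $0<\delta<\delta_d^-$ close to $\delta_d^-$. In either case $\gamma'=\frac{d-1}2-\delta$ lies in $(0,\gamma)$.

The profiles $\kappa_j(r)=\kappa(r)e^{-r^2/j}$ are positive definite and decreasing. They satisfy
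$$\int r^{\gamma'}(-d\kappa_j)=\gamma'\int r^{\gamma'-1}\kappa_j\,dr\le\gamma'\int r^{\gamma'-1}\kappa\,dr<\infty .$$
Let $f_j$ be their spectral densities. Put $b=\frac{d+1}2+\delta<d$ and $\Psi_j=\lambda^bf_j$. If $\delta>0$, the $\Psi_j$ are bounded in $L^3(d\lambda/\lambda)$ by Proposition 4.1. If $\delta=0$, they are bounded in $L^\infty$ by (10), which holds in every dimension.

Choose $q\in(1,2)$ with $qb<d$. By Hölder's inequality and because $3b>d$, both
$$\int_{|\xi|\le1}f_j^q=c\int_0^1\Psi_j^q\lambda^{d-qb}\frac{d\lambda}\lambda\qquad\text{and}\qquad\int_{|\xi|\ge1}f_j^3=c\int_1^\infty\Psi_j^3\lambda^{d-3b}\frac{d\lambda}\lambda$$
are bounded uniformly in $j$. Since $f_j^q\le f_j+f_j^3$, the $f_j$ are bounded in $L^q(\mathbb R^d)$.

The measures $f_j\,d\xi$ converge weakly to the spectral measure of $K$. That measure therefore has a density in $L^q$, and Corollary 3.2 applies. ∎

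## 5. Kernels with Heavy Tails

### 5.1. From Spectral Measures to Decreasing Kernels

**Lemma 5.1.** *Let $\gamma,\delta>0$ satisfy $\gamma+\delta=\frac{d-1}2$. Let $\nu$ be a finite positive measure on $(0,\pi]$ such that*
$$\nu((0,t])\le Ct^{1-\delta}\quad(0<t\le\pi),\qquad\int\cos(\lambda r-\varphi)\,d\nu(\lambda)\ge-Cr^{\delta-1}\quad(r\ge1).\tag{14}$$
*Then there is a smooth admissible kernel with $\kappa(r)\asymp(1+r)^{-\gamma}$ whose radial spectral measure is at least a positive multiple of $\nu$ on $[1,2]$.*

*Proof.* Put $d\mu_0=\lambda^{(d-3)/2}d\nu$. Summing over dyadic intervals gives $\mu_0((0,t])\lesssim t^\gamma$. It also gives
$$\int(1+\lambda r)^{-1}d\nu\lesssim r^{\delta-1}\qquad(r\ge1)$$
when $\delta<1$. For $\delta\ge1$ this last estimate is trivial.

The profile $\kappa_0(r)=\int\Omega(\lambda r)\,d\mu_0$ is smooth and positive definite, and it tends to $0$ at infinity. For $r\le1$ we have $|\kappa_0'(r)|\lesssim r$. For $r\ge1$, (4), (5) and (14) give
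$$-\kappa_0'(r)=c\,r^{-\frac{d-1}2}\int\mathcal J(\lambda r)\,d\nu\ge-C'r^{-\gamma-1}.$$

Let $\kappa_1(r)=(1+r^2)^{-\gamma/2}$. This is a mixture of Gaussians, so it is strictly positive definite. For large $A$, the profile $\kappa=\kappa_0+A\kappa_1$ satisfies $-\kappa'\ge-\frac A2\kappa_1'$. It is therefore strictly decreasing, and $\kappa\ge\frac A2\kappa_1$.

For the upper bound, let $G$ be a standard Gaussian vector in $\mathbb R^d$. Monotonicity gives
$$\kappa(r)\lesssim\mathbb E\,\kappa(r|G|)\le\int e^{-r^2\lambda^2/2}d\mu_0+Ar^{-\gamma}\,\mathbb E|G|^{-\gamma}\lesssim r^{-\gamma}.$$
Since $\kappa$ is Lipschitz, $\kappa/\kappa(0)$ is admissible. ∎

*Proof of Theorem 1.6(b) and (c).* Take $\nu$ from Lemma 2.4, with $\beta$ sufficiently close to $1/2$.

For (b), normalize $\lambda^{(d-1)/2}d\nu$ to be a radial spectral measure. By (4), the resulting profile is $O(r^{-(d-1)/2-\beta})$. Average it with a Gaussian to make it strictly positive definite.

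For (c), we have $\delta=\frac{d-1}2-\gamma>\frac12$. So (14) holds once $\beta\ge1-\delta$, and Lemma 5.1 applies.

In both cases $\mu\gtrsim\nu$ on $[1,2]$. Split $[1,2)$ into $R$ equal intervals. The support of $\nu$ meets $O(R^s)$ of them, and each has $\nu$-mass $O(R^{-s})$. Hence $L\asymp R^s$ of them have mass $\gtrsim1/L$. Theorem 1.8 applies for all large $R$, with $N\asymp R^{d-1+s}$ and $V\asymp\sqrt{\log R}$.

Choosing $R$ so that $n\lesssim N\le n$ gives the lower bound on discrepancy. Choosing $N$ comparable to a sufficiently small multiple of $\varepsilon^{-1}\sqrt{\log(1/\varepsilon)}$ gives the lower bound on coresets. The matching upper bounds are those of [PT]. ∎

This also proves Theorem 1.4(b) for $d\equiv1,5$. The other six residues require two more ingredients.

### 5.2. Concentrated Polynomials with Small Coefficients

The next lemma is a variant of Ivašev-Musatov's construction of singular measures with small Fourier coefficients [IM]. We need the additional property that a fixed share of the mass lies at a single height.

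**Lemma 5.2.** *For every integer $J\ge2$ there is a trigonometric polynomial*
$$S(\theta)=s_0+\operatorname{Re}\sum_{k=1}^Ms_ke^{ik\theta}\ge0,\qquad s_0\le1,\qquad|s_k|\le\frac1{4\sqrt k},$$
*such that $S\gtrsim J$ on a subset of $[0,2\pi)$ of measure $\gtrsim1/J$.*

*Proof.* Let $\Phi_J(t)=\sum_{|j|<J}(1-|j|/J)e^{ijt}$ be the Fejér kernel. Put $L=J^2$ and $S_*(\theta)=\Phi_J(e^{L\theta})$ for $0\le\theta<2\pi$.

For integers $j\ne0$ and $k$, the phase $\psi(\theta)=je^{L\theta}-k\theta$ has a monotone derivative. It satisfies $|\psi'+k|\ge L$ and $|\psi''|=L|\psi'+k|$. On the interval where $|\psi'|\le|k|/2$, we have $|\psi''|\ge L|k|/2$; this interval is empty if $k=0$. On the at most two remaining intervals, $|\psi'|\ge\max\{|k|/2,L/3\}$. Van der Corput's first and second derivative tests give
$$\Big|\int_0^{2\pi}e^{i\psi}d\theta\Big|\lesssim\big(L(1+|k|)\big)^{-1/2}.$$
Summing over $j$ gives $|\widehat{S_*}(k)|\lesssim(1+|k|)^{-1/2}$.

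We have $S_*(\theta)\ge4J/\pi^2$ whenever $e^{L\theta}\in[2\pi n,2\pi n+\pi/J]$ for an integer $n$. The set of such $\theta$ has measure at least
$$\sum_{1\le n\le e^{2\pi L}/(2\pi)-1}\frac1L\log\Big(1+\frac1{2Jn}\Big)\gtrsim\frac1J .$$
The Fejér means of $S_*$ are nonnegative, obey the same coefficient bound, and converge to $S_*$ in $L^1$. Take one of sufficiently high order and multiply it by a small absolute constant. ∎

### 5.3. Reversing a Sign with an Elliptic Paraboloid

We now construct exponential sums with nonnegative coefficients that imitate $\sigma\zeta,\sigma\zeta^2,\sigma\zeta^3,\dots$ for a unimodular $\zeta$ and a fixed sign $\sigma$. The negative sign is where the exponent $1/3$ enters. The character sum behind it is classical, and it is the same one that produces two-weight codes from elliptic quadrics [CK].

**Lemma 5.3.** *Suppose that $\sigma=1$ and $0<\delta<1$, or that $\sigma=-1$ and $\frac13<\delta<1$. Let $M$ be a positive integer and let $\eta>0$. There are finitely many continuous functions $W_\xi\ge0$ and unimodular constants $u_\xi$ with the following properties.*

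*(i) We have $\sum_\xi W_\xi\le1$. The interval $[1,2]$ splits into finitely many intervals, on each of which one of the $W_\xi$ is at least $1/16$.*

*(ii) For every large integer $N$ and every $1\le k\le2M$, there is a finite sum $z_k(\lambda)=\sum_{\rho\ge1}a_{k,\rho}e^{i\rho\lambda}$ with $a_{k,\rho}\ge0$ such that*
$$\sum_\rho a_{k,\rho}\,\rho^{-\delta}\le\eta,\qquad\Big|z_k(\lambda)-\sigma\sum_\xi W_\xi(\lambda)(u_\xi e^{iN\lambda})^k\Big|\le\eta\lambda^{-\delta}\quad(0<\lambda\le\pi).$$

*Proof.* If $\sigma=1$, take the single function $W=1$, with $u=1$ and $z_k=e^{ikN\lambda}$.

Now let $\sigma=-1$. Choose a prime $p>\max\{2M,4\}$ with $\pi p^{1-3\delta}\le\eta$, and a nonsquare $t\in\mathbb F_p$. Write $e_p(x)=e^{2\pi ix/p}$. For $\xi\in\mathbb F_p^3$, put
$$\mathcal P_k=\{x\in\mathbb F_p^3:\ kx_3=x_1^2-tx_2^2\},\qquad T_k(\xi)=\frac1p\sum_{x\in\mathcal P_k}e_p(x\cdot\xi).$$
Then $T_k(0)=p$, and $T_k(\xi)=0$ if $\xi_3=0$ and $\xi\ne0$.

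If $\xi_3\ne0$, complete both squares. The two Gauss sums have product $\big(\frac{-t}p\big)\big(\frac{-1}p\big)p=-p$, whatever the values of $k$ and $\xi_3$. Hence
$$T_k(\xi)=-u_\xi^k,\qquad u_\xi=e_p\Big(\frac{t^{-1}\xi_2^2-\xi_1^2}{4\xi_3}\Big).\tag{15}$$

To transfer this identity to the real line, define
$$w(\theta)=\Big(\frac{\sin(p\theta/2)}{p\sin(\theta/2)}\Big)^2=\frac1p\sum_{|y|<p}\Big(1-\frac{|y|}p\Big)e^{iy\theta},\qquad W_\xi(\lambda)=\prod_{j=1}^3w\Big(p^{3-j}\lambda-\frac{2\pi\xi_j}p\Big).$$
The functions $W_\xi$, for $\xi\in\mathbb F_p^3$, are nonnegative and sum to $1$.

For a given $\lambda$, choose each $\xi_j$ so that the corresponding argument of $w$ lies within $\pi/p$ of $2\pi\mathbb Z$. Then $W_\xi(\lambda)\ge(4/\pi^2)^3>1/16$. This choice is piecewise constant in $\lambda$, and it has $\xi_3\ne0$ for $\lambda\in[1,2]$. So the functions with $\xi_3\ne0$ satisfy (i).

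Let $G_k=\sum_{\xi\in\mathbb F_p^3}T_k(\xi)W_\xi$. By orthogonality of characters,
$$G_k(\lambda)=\frac1p\sum_{\substack{y\in\mathbb Z^3,\ |y_j|<p\\ y\bmod p\,\in\,\mathcal P_k}}\ \prod_{j=1}^3\Big(1-\frac{|y_j|}p\Big)\,e^{i(p^2y_1+py_2+y_3)\lambda}.$$
The coefficients are nonnegative and sum to $G_k(0)=T_k(0)=p$. The frequencies lie in $(-p^3,p^3)$.

For $N\ge2p^3$, set $z_k=e^{ikN\lambda}G_k$. All its frequencies exceed $p^3$, so $\sum_\rho a_{k,\rho}\rho^{-\delta}\le p^{1-3\delta}\le\eta$. By (15), the error in (ii) equals $pW_0(\lambda)$. The product defining $W_0$ telescopes, which gives
$$pW_0(\lambda)=p\Big(\frac{\sin(p^3\lambda/2)}{p^3\sin(\lambda/2)}\Big)^2\le p\min\Big\{1,\frac\pi{p^3\lambda}\Big\}^2\le\pi p^{1-3\delta}\lambda^{-\delta}\le\eta\lambda^{-\delta}.$$
This proves (ii). ∎

### 5.4. Completing the Construction

**Proposition 5.4.** *Let $d\not\equiv1,5\pmod8$ and $\delta_d^+<\delta<1$. For every integer $J\ge2$ there is a continuous function $F_J\ge0$ on $(0,\pi]$ such that $F_J\,d\lambda$ satisfies (14), and $F_J\gtrsim J$ on a subset of $[1,2]$ of measure $\gtrsim1/J$. All constants are independent of $J$.*

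*Proof.* Let $\sigma=1$ if $d\equiv0,6,7$, and let $\sigma=-1$ if $d\equiv2,3,4$. In either case
$$|\arg(\sigma e^{-i\varphi})|\le\pi/4 .\tag{16}$$
Take $S$ and $M$ from Lemma 5.2, and put $s_k=0$ for $k>M$.

The function $(1-\zeta)^{-1/2}$ lies in the Hardy space $H^1$, and its boundary values lie in the convex sector $|\arg|\le\pi/4$. Hence so do the values on the unit circle of its Fejér mean
$$Z(\zeta)=1+\sum_{k=1}^{2M}c_k\zeta^k,\qquad c_k=\Big(1-\frac k{2M}\Big)4^{-k}\binom{2k}k .$$
By (16), $\operatorname{Re}(\sigma e^{-i\varphi}Z)\ge0$ on the unit circle. Since $4^{-k}\binom{2k}k\ge1/(2\sqrt k)$, we also have $|s_k|\le c_k\le1$.

Apply Lemma 5.3 with $\eta=1/(2M)$, and define on $(0,\pi]$
$$P=\operatorname{Re}\Big(e^{-i\varphi}\sum_{k\ge1}c_kz_k\Big)+1+\lambda^{-\delta},\qquad\tilde P=\sigma\operatorname{Re}\Big(\sum_{k\ge1}s_kz_k\Big)+1+\lambda^{-\delta}.$$
In each sum, the errors from Lemma 5.3(ii) total at most $\lambda^{-\delta}$. Therefore
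$$P(\lambda)\ge0,\qquad\tilde P(\lambda)\ge\sum_\xi W_\xi(\lambda)\,S(N\lambda+\arg u_\xi)\ge0 .\tag{17}$$
The function $\tilde P$ will supply the concentration, and $P$ will keep the kernel decreasing.

Let $h(\lambda)=(1-\lambda/\pi)^2$ on $[0,\pi]$. Then
$$\int_0^\pi h(\lambda)\cos(t\lambda)\,d\lambda=\frac2{\pi t^2}\Big(1-\frac{\sin\pi t}{\pi t}\Big)\gtrsim\frac1{1+t^2}.$$
We can therefore fix a smooth function $g\ge0$, supported in $(\frac12,3)$ and positive on $[1,2]$, which is so small that
$$\Big|\int g(\lambda)e^{it\lambda}d\lambda\Big|\le\int_0^\pi h(\lambda)\cos(t\lambda)\,d\lambda\quad\text{for all real }t.\tag{18}$$
Put $F_J=hP+g\tilde P$, which is nonnegative by (17).

*Concentration.* On each interval from Lemma 5.3(i), (17) gives $F_J(\lambda)\gtrsim S(N\lambda+\text{const})$. These intervals do not depend on $N$. For large $N$, periodicity shows that $F_J\gtrsim J$ on a subset of $[1,2]$ of measure $\gtrsim1/J$.

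*The first condition in (14).* By the choice of $\eta$,
$$\sum_{k,\rho}c_ka_{k,\rho}\,\rho^{-\delta}\le1 .\tag{19}$$
We have $F_J\lesssim P+\tilde P$ and $|\int_0^te^{i\rho\lambda}d\lambda|\le2t^{1-\delta}\rho^{-\delta}$. Hence $\int_0^tF_J\lesssim t^{1-\delta}$.

*The second condition in (14).* Integrate $F_J$ against $\cos(\lambda r-\varphi)$, where $r\ge1$. The terms $(h+g)(1+\lambda^{-\delta})$ contribute $O(r^{\delta-1})$, by (6) and the smoothness of $g$. By the product-to-sum formula, the pair $(k,\rho)$ contributes
$$\frac{a_{k,\rho}}2\left[c_k\int h\cos((\rho-r)\lambda)\,d\lambda+\operatorname{Re}\Big(\sigma s_ke^{i\varphi}\int g\,e^{i(\rho-r)\lambda}d\lambda\Big)\right]+O\Big(\frac{c_ka_{k,\rho}}{r+\rho}\Big).$$
The bracket is nonnegative, by (18) and $|s_k|\le c_k$. Since $r+\rho\ge r^{1-\delta}\rho^\delta$, the errors sum to $O(r^{\delta-1})$ by (19). ∎

*Proof of Theorem 1.4(b).* The cases $d\equiv1,5$ were settled in Section 5.1. In the other cases, increase $\gamma$ if necessary so that $\delta=\frac{d-1}2-\gamma$ lies in $(\delta_d^+,1)$. Put $J_l=2^{16^l}$ and
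$$d\nu=\sum_{l\ge1}2^{-l}F_{J_l}\,d\lambda .$$
This measure satisfies (14). Lemma 5.1 gives a smooth admissible kernel with $\kappa(r)=O(r^{-\gamma})$ and with $\mu\gtrsim\nu$ on $[1,2]$.

Fix $l$, and split $[1,2)$ into $R$ equal intervals. Since $F_{J_l}$ is continuous, for all large $R$ we can find $L\asymp R/J_l$ intervals throughout which $F_{J_l}\gtrsim J_l$. Each of them has $\mu$-mass $\gtrsim2^{-l}/L$.

Theorem 1.8 thus applies with arbitrarily large $N$ and, for large $l$, with
$$V\asymp2^{-l}\sqrt{\log J_l}\asymp2^l .$$
Hence the discrepancy is unbounded. Taking $\varepsilon=V/(2N)$ gives $\varepsilon\,m_K(\varepsilon)\ge V/2$ for arbitrarily small $\varepsilon$. Letting $l\to\infty$ completes the proof. ∎

## 6. Conclusions and Open Questions

We have determined the critical tail exponent for coresets of size $O(1/\varepsilon)$ for radial kernels in every dimension $d\ge2$, and for admissible kernels when $d\equiv0,3,6,7\pmod8$. For the other four residues we have only bounds. In the plane, closing the gap $\frac16\le\gamma_2\le\frac29$ would require either a stronger inequality than Proposition 4.1 or a construction that makes better use of the phase $3\pi/4$. For $d\equiv1,5\pmod8$ the phase is a right angle, and neither sign in Lemma 5.3 helps.

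We have not settled what happens at the critical exponents themselves. Our upper bounds are existence results, and it would be useful to find the colorings of Theorem 1.7 in polynomial time.
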